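# REPLAY BUFFERS WEAR OUT: NEARLY TIGHT MEMORY BOUNDS FOR CONVEX GROUP-ROBUST CONTINUAL LEARNING IN A CLOSED LOOP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A deployed continual learner runs in a closed loop: its models are trained on its replay buffer, and later tasks arise in response to those models. We determine, up to logarithmic factors, how much memory this feedback costs in the worst case. We consider bounded convex Lipschitz losses on a bounded domain of unrestricted dimension, $K$ task groups with known identities, and sufficiently large tasks. Every deployed model must have expected worst-group excess risk at most $\varepsilon$. If the groups are chosen in advance, $\widetilde\Theta(K/\varepsilon^2)$ stored examples are necessary and sufficient. If the environment sees the deployed models, the requirement becomes

$$\widetilde\Theta\Big(\frac{K}{\varepsilon^2}\,\min\Big\{K,\ 1+\frac{\nu}{\varepsilon}\Big\}\Big),$$

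where $\nu$ bounds the optimal worst-group risk. With many conflicting groups, feedback thus raises the cost per group from $\varepsilon^{-2}$ to $\varepsilon^{-3}$, and no horizon raises it further. The lower bound covers every form of memory with the same number of bits. It shows that each accurate model exposes part of the memory, which later tasks can make useless. The upper bound uses balanced buffers whose training examples are replayed at most once. We also prove an $\varepsilon^{-2}$ versus $\varepsilon^{-3}$ separation for the classical average-risk objective.

## 1 INTRODUCTION

The tasks that reach a deployed AI agent depend on how it behaves. Users adapt their requests, attackers search for weak spots, and developers build new datasets from observed failures. This feedback is a problem for rehearsal-based continual learning (CL). A replay buffer is useful because it represents past data. However, every deployed model is computed from the buffer, so the next task can be correlated with the particular examples that were stored. Rehearsal is known to overfit its buffer even without feedback (Verwimp et al., 2021), and the buffer of a group that never returns cannot be refreshed.

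Anonymous (2027) introduced group-robust continual learning (GRCL) with such agents in mind. That paper proves that a balanced buffer of $M$ examples gives worst-group excess risk $\widetilde O(\sqrt{dK/M})$ for $K$ groups and $d$ parameters. The proof uses uniform convergence, so it needs more examples per group than there are parameters. Practice is in the opposite regime: the CelebA experiment in that paper has $d\approx10^7$ and $M=500$. There, uniform convergence can fail even for convex losses (Shalev-Shwartz et al., 2009; Feldman, 2016). Dimension-free guarantees are available for convex worst-group learning (Nemirovski et al., 2009; Zhang et al., 2023), but they require the objective to be independent of the examples. Feedback removes this independence.

One related line of work studies memory in CL. Chen et al. (2022) show that one-pass realizable PAC learning needs memory linear in the number of tasks. Their task sequence is fixed in advance. A second line studies adaptively chosen queries and streams (Hardt & Ullman, 2014; Steinke & Ullman, 2015; Woodruff & Zhou, 2026). For numerical estimation, the overhead is about the square root of the number of times the answer changes (Hassidim et al., 2020), and this can be necessary (Kaplan et al., 2021). Livni (2024) proves an $\Omega(\varepsilon^{-3})$ sample bound for answering adaptive gradient queries accurately, which an optimizer is not obliged to do. A third line studies memorization. Attias et al. (2024) show that one accurate convex model can reveal $\Omega(\varepsilon^{-2})$ of its training examples. That result concerns a single model and an i.i.d. sample, whereas a continual learner may select, synthesize or encode what it stores. These works leave a basic question open: **How much memory does CL need when its tasks respond to its models?**

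We answer this question for convex Lipschitz losses in unrestricted dimension.

- In Section 2, we formulate closed-loop GRCL and state its memory complexity, up to logarithms, for all $K\ge2$, all $\nu$ and all small $\varepsilon$.
- In Section 3, we give the lower bound. It holds for arbitrary memory contents and unlimited computation. The overhead is linear in the number of feedback rounds until it saturates at order $1+\nu/\varepsilon$.
- In Section 4, we design *single-use replay*, which attains the saturated bound for every horizon when group identities are known. It takes $\widetilde O(\varepsilon^{-3})$ gradient steps over its whole lifetime.
- In Section 5, we determine the corresponding memory for average-risk CL.

**Table 1:** Worst-case memory in examples under Assumption 1, up to logarithmic factors. Each entry is both an upper and a lower bound. The open-loop upper bounds follow from standard results.

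| Objective | Open loop | Closed loop |
|---|---|---|
| Worst of $K$ groups, optimal risk at most $\nu$ | $K/\varepsilon^2$ | $K\min\{K,1+\nu/\varepsilon\}/\varepsilon^2$ |
| Average over at most $T$ tasks | $1/\varepsilon^2$ | $\min\{T,1/\varepsilon\}/\varepsilon^2$ |

## 2 SYSTEM MODEL AND MAIN RESULT

### 2.1 CLOSED-LOOP GRCL

A problem consists of a parameter set $\mathcal W\subset\mathbb R^d$, an example space $\mathcal Z$ and a loss $\ell$.

**Assumption 1** (Convexity, boundedness and Lipschitz continuity). *The set $\mathcal W$ is a compact convex subset of the Euclidean unit ball. For every $z$, the function $\ell(\cdot,z):\mathcal W\to[0,1]$ is convex and $1$-Lipschitz.*

We write $\nabla\ell$ for a measurable choice of subgradient with norm at most one, and $\Pi$ for projection onto $\mathcal W$.

At time $t$, the environment selects a group $I_t$. It may repeat an old group or introduce a new group $k$ with any distribution $\mathcal D_k$. The learner receives $I_t$ and a dataset $D_t$ of $n$ independent examples from $\mathcal D_{I_t}$. It then deploys a model $w_t\in\mathcal W$ and updates its memory.

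In a **closed loop**, the environment's choices may depend on $w_1,\dots,w_{t-1}$. In an **open loop**, they may not. In both cases the environment may be randomized, and it does not see the datasets, the memory or the learner's randomness.

Let $K_t$ be the number of groups seen by time $t$, and let $L_k(w)=\mathbb E_{z\sim\mathcal D_k}\ell(w,z)$. Define

$$\phi_t(w)=\max_{k\le K_t}L_k(w),\qquad \phi_t^*=\min_{w\in\mathcal W}\phi_t(w),\qquad \mathcal E_{\rm GRCL}(w_t)=\mathbb E[\phi_t(w_t)-\phi_t^*].$$

This is the objective of Anonymous (2027) with KL weight $\lambda=0$. For $\lambda>0$ and uniform reference weights, the two excess risks differ by at most $\lambda\ln K_t$.

A *$(K,\nu)$-environment* always keeps $K_t\le K$ and $\phi_t^*\le\nu$. Thus $\nu=0$ means that one model fits every group perfectly, and $\nu=1$ imposes no restriction on the risk.

A learner with **$M$ slots** carries an element of $(\mathcal Z\cup\{\bot\})^M$ from one task to the next. It also knows $t$ and has a private read-only random string. The slots need not contain observed examples. For finite $\mathcal Z$, they are simply $M\log_2(|\mathcal Z|+1)$ arbitrary bits, which may encode a coreset, a regularizer, a generative model or earlier weights.

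### 2.2 THE MEMORY COST OF FEEDBACK

Let $M_{\rm closed}(K,\nu,\varepsilon)$ be the least $M$ with the following property. For every problem satisfying Assumption 1, in any dimension, there are a task size $n$ and an $M$-slot learner with $\mathcal E_{\rm GRCL}(w_t)\le\varepsilon$ for all $t$ against all closed-loop $(K,\nu)$-environments. Define $M_{\rm open}$ likewise for open-loop environments.

**Theorem 1.** *Let $K\ge2$, $\nu\in[0,1]$ and $0<\varepsilon\le1/2000$, and put $\Gamma=\min\{K,1+\nu/\varepsilon\}$. For universal constants $c,C>0$,*

$$c\,\frac{K}{\varepsilon^2}\le M_{\rm open}\le C\,\frac{K}{\varepsilon^2}\ln\frac K\varepsilon,\qquad\quad c\,\frac{K\Gamma}{\varepsilon^2}\le M_{\rm closed}\le C\,\frac{K\Gamma}{\varepsilon^2}\ln^2\frac K\varepsilon .$$

*The lower bounds hold for every task size. The upper bounds store $M/K$ i.i.d. examples per group and need only $n\ge M/K$.*

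Up to logarithms, the theorem has three notable regimes. If the groups are compatible, meaning $\nu=O(\varepsilon)$, feedback is free. If $\nu$ is constant and $K\le1/\varepsilon$, memory is quadratic in the number of groups. If $\nu$ is constant and $K\ge1/\varepsilon$, memory is $K/\varepsilon^3$, which corresponds to excess risk $(K/M)^{1/3}$ in place of $(K/M)^{1/2}$.

## 3 LIMITS OF BOUNDED MEMORY UNDER FEEDBACK

The following result implies both lower bounds in Theorem 1.

**Theorem 2.** *There is a universal $c>0$ such that the following holds. For $K,\nu,\varepsilon$ as in Theorem 1 and every sufficiently large integer $b$, there is a problem satisfying Assumption 1 with*

$$2^b\le|\mathcal Z|<2^{2b},\qquad d\le{\rm poly}(1/\varepsilon)\log(Kb),$$

*and a closed-loop $(K,\nu)$-environment against which every learner with $M\le cK\Gamma/\varepsilon^2$ slots has $\mathcal E_{\rm GRCL}(w_t)>\varepsilon$ at some $t\le K$, whatever the task size. The same holds for an open-loop environment with $\Gamma$ replaced by $1$.*

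Since $d$ is logarithmic in $b$, we can take $b\ge d^2$. One slot can then hold an entire model at high precision, so the bound does not come from the cost of storing weights.

The proof is in Appendix A. The environment presents about $K/2$ groups and then picks one of them as its target. Three mechanisms drive the argument.

**A new group forces an estimate about an old group.** Each later group, called a *probe*, pushes the model into a new subspace. In that subspace, target example $i$ contributes a vector $\gamma\theta+\xi_i$, where $\gamma=\Theta(\varepsilon)$ and $\theta,\xi_i$ are independent Gaussian vectors of norm about one. To serve both groups, the model must contain a vector $y$ correlated with $\theta$. Each probe raises the attainable risk level by $O(\gamma)$, which makes the earlier probes slack. This leaves room for $\Omega(\Gamma)$ probes.

**An accurate estimate uses up examples.** Suppose the learner holds the examples in a set $H$. The vector $\theta-\gamma\sum_{i\in H}\xi_i$ is independent of its observations, so

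$$\langle y,\theta\rangle\approx\gamma\sum_{i\in H}\langle y,\xi_i\rangle .$$

An accurate $y$ must therefore correlate with $\Omega(\gamma^{-2})$ of the vectors $\xi_i$. The environment detects these examples and makes them uninformative in later probes. This barely changes the population, but it depletes the buffer. This step combines tracing in convex optimization (Attias et al., 2024) with the accuse-and-remove strategy of Hardt & Ullman (2014) and Steinke & Ullman (2015).

**Other encodings do not help.** Each example carries a long random key, and a probe's vectors are encrypted under these keys. A bounded memory then behaves as if it held a few keys in full and knew nothing about the others. Bounded-storage encryption was used for streaming lower bounds by Kaplan et al. (2021). Related many-key statements appear in Dinur et al. (2023) and Guan et al. (2023).

## 4 REPLAY ALGORITHM DESIGN WITH MATCHING GUARANTEES

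### 4.1 RESTARTING ON UNUSED EXAMPLES

When $K$ is small, it suffices to retrain on unused data whenever a new group arrives. This is sample splitting, known in streaming as sketch switching (Ben-Eliezer et al., 2020).

**Proposition 1.** *Under Assumption 1, excess risk $\varepsilon$ at all times is achievable with $O(\varepsilon^{-2}\ln(K/\varepsilon))$ examples per group in an open loop, and with $K$ times as many in a closed loop, provided one task supplies that many examples.*

### 4.2 SINGLE-USE REPLAY

For large $K$, we cannot afford a fresh batch per arrival. We therefore split the buffer of group $k$ into a *reserve* $R_k$ and a *holdout* $V_k$. The holdout detects when the group's risk exceeds a threshold. Each detection triggers one gradient step on an unused reserve example, as in switching subgradient methods (Lan & Zhou, 2020). After $J$ steps, the threshold rises.

Given $\alpha,\delta\in(0,1/2]$, set

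$$\Lambda=1+\lfloor\nu/\alpha\rfloor,\qquad \kappa=\frac1{\Lambda+5},\qquad \beta=\frac{\alpha\delta}{16K}.$$

Let $J=4^h$ be the smallest power of four with $J\ge81\alpha^{-2}\ln(6\Lambda/\delta)$, and set

$$\eta=J^{-1/2},\qquad \sigma^2=\frac{\alpha^2}{8(h+1)\ln(\Lambda J/\beta)},\qquad m=\Big\lceil\frac{12}{\sigma\kappa}\sqrt{\Lambda\sqrt J\,\ln(1/\beta)}\Big\rceil .$$

Let $u_s$ be the iterate after $s$ gradient steps. With independent $\zeta_{k,j,i}\sim\mathcal N(0,\sigma^2)$, the *monitor* of group $k$ is

$$\widetilde L_k(s)=\frac1m\sum_{z\in V_k}\ell(u_s,z)+\sum_{j=0}^{h}\zeta_{k,j,\lfloor s/2^j\rfloor}.\tag{1}$$

**Algorithm 1** Single-Use Replay

1. Set $s=0$ and choose a fixed $u_0\in\mathcal W$.
2. For $t=1,2,\dots$:
   - If $k=I_t$ is new, store $\Lambda J$ examples of $D_t$ in $R_k$ and $m$ others in $V_k$.
   - While $s<\Lambda J$ and some $k\le K_t$ has $\widetilde L_k(s)>(\lfloor s/J\rfloor+4)\alpha$: take the first such $k$ and the next unused $z\in R_k$, set $u_{s+1}=\Pi(u_s-\eta\nabla\ell(u_s,z))$, and increment $s$.
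   - Deploy $w_t=u_s$.

Only first arrivals change the state. The working variables can therefore be recomputed from the stored examples and the random string, so the algorithm uses $K(\Lambda J+m)$ slots.

**Lemma 1.** *Under Assumption 1 and against any closed-loop environment with at most $K$ groups, with probability at least $1-\delta/2$ every monitor value computed by Algorithm 1 satisfies*

$$|\widetilde L_k(s)-L_k(u_s)|\le\alpha+\kappa L_k(u_s).$$

The noise makes the holdout reusable through differential privacy (Dwork et al., 2015; Bassily et al., 2016; Jung et al., 2020). Its correlation across steps matters. With independent noise at each step, the same analysis would need about $\alpha^{-7/2}$ holdout examples when $\nu=1$. The dyadic noise in (1) exploits the fact that nearby iterates have nearby losses. It adapts tree mechanisms (Dwork et al., 2010) and private difference estimators (Attias et al., 2023).

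**Theorem 3.** *Suppose Assumption 1 holds and $n\ge\Lambda J+m$. Against any closed-loop $(K,\nu)$-environment, with probability at least $1-\delta$, Algorithm 1 satisfies*

$$\phi_t(w_t)\le\phi_t^*+6\alpha\qquad\text{for all }t\ge1 .$$

*It stores $O\big((1+\nu/\alpha)\,\alpha^{-2}\ln^2\frac K{\alpha\delta}\big)$ examples per group and takes at most $\Lambda J$ gradient steps in total.*

The proofs for this section are in Appendix B. The main point is that $J$ steps at one threshold certify a higher lower bound on $\phi_t^*$. To keep consuming the reserves, the environment must therefore keep raising the optimal risk, which cannot exceed $\nu$. Theorem 3 with $\alpha=\delta=\varepsilon/7$, together with Proposition 1, gives the upper bounds in Theorem 1.

## 5 EXTENSION TO AVERAGE-RISK CL

Classical rehearsal targets $\bar\phi_t(w)=\frac1t\sum_{r\le t}L_{I_r}(w)$. Define $\bar M_{\rm open}(T,\varepsilon)$ and $\bar M_{\rm closed}(T,\varepsilon)$ as in Section 2.2, with $\bar\phi_t$ in place of $\phi_t$, for times $t\le T$ and with no other restriction on the groups.

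**Theorem 4.** *For $T\ge2$ and $0<\varepsilon\le1/2000$, we have $\bar M_{\rm open}=\Theta(\varepsilon^{-2})$ and, for universal $c,C>0$,*

$$c\,\frac{\min\{T,1/\varepsilon\}}{\varepsilon^2}\le\bar M_{\rm closed}\le C\,\frac{\min\{T,(\ln T)/\varepsilon\}}{\varepsilon^2}.$$

*The upper bounds need $n\ge M$.*

The proof is in Appendix C. Reservoir sampling gives the optimal open-loop memory. For long horizons and small $\varepsilon$, no memory of that size suffices in a closed loop.

## 6 CONCLUSION

For high-dimensional convex Lipschitz losses, feedback multiplies the worst-case memory of GRCL by $\min\{K,1+\nu/\varepsilon\}$, up to logarithms. Balanced i.i.d. buffers remain nearly optimal among all forms of memory, provided the model update rations their use. The hard loss is nonsmooth and specially constructed, and its dimension is a large polynomial in $1/\varepsilon$. We do not claim that common benchmarks show the same gap. Smooth losses, intermediate dimensions and the logarithmic factors remain open.

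## A DETAILS FOR SECTION 3

### A.1 THE HARD LOSS

Fix $\gamma\in(0,1/10]$ and integers $G\ge1$ and $1\le Q\le1/\gamma$. With $C_0$ a large universal constant, set

$$N=\lceil Q/\gamma^2\rceil,\qquad \rho=\frac{\gamma}{100N},\qquad \eta_0=\frac1{10^4NQ},\qquad d_0=\lceil C_0N\rho^{-2}\ln N\rceil .$$

Then $100\le N\le1.01\,Q/\gamma^2$. We fix three objects.

*A code.* Let ${\rm dec}$ map $\{0,1\}^p$ onto a $\rho$-net of the radius-$2$ ball in $\mathbb R^{d_0}$. The net lies in the ball and contains $0$, and $p=O(d_0\log(1/\rho))$. Take any $b\ge140000$ with $2^{pQ-b/2}\le\eta_0$.

*A hash family.* Let $\mathcal F$ be a list of $\lceil5b2^p/\eta_0^2\rceil$ maps $\{0,1\}^b\to\{0,1\}^p$ such that

$$\Pr_{f\in\mathcal F}[f(\omega)=f(\omega')]\le(1+\eta_0)2^{-p}\qquad\text{for all }\omega\ne\omega'.\tag{2}$$

Such a list exists. For a random list, Chernoff's bound shows that each pair fails with probability at most $e^{-5b/3}<4^{-b}$.

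*Nearly orthogonal subspaces.* A *query addressed to $g\in[G]$* is a tuple $c=(g,(f_i,e_i)_{i\le N})$ with $f_i\in\mathcal F$ and $e_i\in\{0,1\}^p$. The set $\mathcal C$ of queries has $\log|\mathcal C|\le{\rm poly}(1/\gamma)\log(Gb)$. Choose linear isometries $U_c:\mathbb R^{1+d_0}\to\mathbb R^{d_1}$ with

$$\|U_c^\top U_{c'}\|\le\rho\qquad\text{for all }c\ne c'.$$

For independent uniformly random isometries, a $1/4$-net argument bounds the failure probability of one pair by $9^{2(1+d_0)}e^{-d_1\rho^2/8}$. Hence $d_1=O(\rho^{-2}(d_0+\log|\mathcal C|))$ suffices. Maxima over nearly orthogonal directions were used in this way by Feldman (2016).

Let $\mathcal X$ be the radius-$2$ ball in $\mathbb R^{d_1}$. For $x\in\mathcal X$, write $U_c^\top x=(a_c(x),y_c(x))\in\mathbb R\times\mathbb R^{d_0}$. An *old example* is a triple $z=(g,i,\omega)\in[G]\times[N]\times\{0,1\}^b$. Put $v(z,c)={\rm dec}(e_i\oplus f_i(\omega))$ and

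$$F(x,z)=\max_{c\text{ addressed to }g}\Big[\gamma a_c(x)-\langle y_c(x),v(z,c)\rangle-\frac\gamma8\Big]_+ .\tag{3}$$

This function is convex and $\sqrt5$-Lipschitz in $x$, takes values in $[0,5]$, and vanishes at $x=0$.

### A.2 THE PROBING GAME

Draw independent uniform keys $\omega_{g,i}\in\{0,1\}^b$, and let $z_{g,i}=(g,i,\omega_{g,i})$. A possibly randomized player sees all the keys and retains an $S$-bit summary.

Next draw a uniform target $g\in[G]$ and independent vectors $\theta_j,\xi_{j,i}\sim\mathcal N(0,I/d_0)$, for $0\le j<Q$ and $i\le N$. Call the vectors *regular* if, for each $j$, the Gram matrix of $\theta_j,\xi_{j,1},\dots,\xi_{j,N}$ is entrywise within $\rho$ of the identity. By Gaussian concentration, this has probability at least $0.99$ when $C_0$ is large.

Start with the set of accused examples $A_0=\emptyset$. Round $j=0,\dots,Q-1$ proceeds as follows.

1. Let $v_{j,i}=0$ for $i\in A_j$. For $i\notin A_j$, let $v_{j,i}$ be the net point nearest to $\gamma\theta_j+\xi_{j,i}$.
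2. Draw independent uniform $f_{j,i}\in\mathcal F$. Let $e_{j,i}$ be the XOR of $f_{j,i}(\omega_{g,i})$ and a fixed codeword for $v_{j,i}$. The query $c_j=(g,(f_{j,i},e_{j,i})_i)$ then satisfies $v(z_{g,i},c_j)=v_{j,i}$.
3. The player computes $x_j\in\mathcal X$ from its summary and $c_0,\dots,c_j$.
4. With $y_j=y_{c_j}(x_j)$, set $A_{j+1}=A_j\cup\{i:\langle y_j,\xi_{j,i}\rangle>\rho\}$.

The player's cost in round $j$ is $\Psi_j(x_j)$, where

$$\Psi_j(x)=\frac1N\sum_{i=1}^NF(x,z_{g,i})-\gamma a_{c_j}(x).$$

**Lemma 2.** *Suppose the vectors are regular. Then $x_j^*=U_{c_j}(1,\theta_j)$ lies in $\mathcal X$, with $a_{c_j}(x_j^*)=1$ and $a_c(x_j^*)\ge-1$ for all $c$. Moreover, $F(x_j^*,z_{g,i})\le\gamma$ for $i\in A_j$, and $F(x_j^*,z_{g',i})=0$ for all other pairs $(g',i)$.*

*Proof.* We have $\|x_j^*\|^2\le2+\rho\le4$. For $c\ne c_j$, we have $\|U_c^\top x_j^*\|\le2\rho$. Thus $a_c(x_j^*)\ge-1$, and the bracket in (3) is at most $6\rho-\gamma/8<0$.

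The query $c_j$ affects only group $g$. For $i\notin A_j$, regularity and the net property give $\langle\theta_j,v_{j,i}\rangle\ge\gamma-4\rho$, so the bracket is at most $4\rho-\gamma/8<0$. For $i\in A_j$, it is at most $\gamma$. ∎

In particular, $\Psi_j(x_j^*)\le-\gamma+\gamma|A_j|/N$. A player with a short summary often misses this value.

**Proposition 2.** *If $S\le GNb/20000$, then with probability at least $0.9$ the vectors are regular, $|A_Q|\le N/100$, and $\Psi_j(x_j)\ge-3\gamma/4$ in at least half of the rounds.*

*Proof.* Fix the player's randomness, so that its summary is a function on the key space $\Omega=(\{0,1\}^b)^{GN}$.

**Step 1: The summary fixes few keys.** We use the density-restoring partition of Göös et al. (2017). Process each fiber of the summary map as follows. While its remaining part $X$ has $|X|\ge2^{-S-7}|\Omega|$, choose an inclusion-maximal set $\bar H$ of coordinates for which some value $a$ satisfies

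$$\Pr_{\omega\in X}[\omega_{\bar H}=a]\ge2^{-b|\bar H|/2}.$$

Such a set exists because the empty set qualifies. Remove $\{\omega\in X:\omega_{\bar H}=a\}$ as a *cell*.

The displayed probability is at most $2^{S+7-b|\bar H|}$, so $|\bar H|\le2(S+7)/b\le GN/5000$. By maximality, for each coordinate set $B$ disjoint from $\bar H$ and each value $a'$,

$$\Pr[\omega_B=a'\mid\text{cell}]\le2^{-b|B|/2}.\tag{4}$$

The points that belong to no cell have total probability at most $2^{-7}$.

Let $H=\{i:(g,i)\in\bar H\}$. The target $g$ is independent of the keys, so Markov's inequality gives $|H|\le N/100$ with probability at least $0.98$. Condition on a cell and on such a target. The summary and the keys $\omega_{g,i}$, $i\in H$, are now constant.

**Step 2: The other pads are nearly uniform.** Let $P=(f_{j,i}(\omega_{g,i}))_{j<Q,\,i\notin H}$ and $N'=N-|H|$. Draw two key tuples independently from the cell and apply the same random hash maps to both. Let $B\subseteq[N]\setminus H$ be the set on which their target keys agree. By (2) and (4), the two values of $P$ coincide with probability at most

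$$\sum_B2^{-b|B|/2}\big((1+\eta_0)2^{-p}\big)^{Q(N'-|B|)}=2^{-pQN'}\big(2^{pQ-b/2}+(1+\eta_0)^Q\big)^{N'}.$$

The joint law of the hash maps and $P$ therefore has $\chi^2$-divergence from uniform at most

$$(1+\eta_0)^{(Q+1)N}-1\le e^{2\cdot10^{-4}}-1.$$

Its total variation distance from uniform is at most $\frac12\sqrt{\chi^2}<0.01$.

The queries, answers and accused sets are functions of the hash maps, $P$ and the Gaussian vectors. Consider the *ideal game* in which $P$ is uniform and independent of the rest. There, the masks $e_{j,i}$, $i\notin H$, can be generated as independent uniform strings.

**Step 3: Two estimates.** We claim that in the ideal game, with probability at least $0.99$, every round satisfies

$$|\langle y_j,\xi_{j,i}\rangle|\le\rho\quad(i\notin H),\qquad\Big|\Big\langle y_j,\ \theta_j-\gamma\sum_{i\in H\setminus A_j}\xi_{j,i}\Big\rangle\Big|\le\rho .\tag{5}$$

Condition on all hash maps, all masks with $i\notin H$, and the Gaussian vectors of earlier rounds. Then $A_j$ is fixed, and $y_j$ is a function of the observations $(\gamma\theta_j+\xi_{j,i})_{i\in H\setminus A_j}$.

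Each vector paired with $y_j$ in (5) is jointly Gaussian with these observations and uncorrelated with them. For the second vector, each cross-covariance is $(\gamma-\gamma)I/d_0=0$. Each such vector is therefore independent of $y_j$, and its covariance is at most $NI/d_0$.

Since $\|y_j\|\le2$, each inequality fails with probability at most $2e^{-d_0\rho^2/(8N)}\le2N^{-C_0/8}$. A union bound proves the claim.

Returning to the real game, we conclude that regularity, $|H|\le N/100$ and (5) all hold, except with probability

$$2^{-7}+0.02+0.01+0.01+0.01<0.1 .$$

On this event, the first part of (5) gives $A_Q\subseteq H$.

**Step 4: Each good answer consumes many examples.** Stay on this event and suppose $\Psi_j(x_j)<-3\gamma/4$. Let $\mu=\frac1N\sum_iv_{j,i}$. Keeping only the query $c_j$ in (3) gives $\Psi_j(x_j)\ge-\gamma/8-\langle y_j,\mu\rangle$. Hence $\langle y_j,\mu\rangle>5\gamma/8$.

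Put $\Sigma=\sum_{i\in H\setminus A_j}\langle y_j,\xi_{j,i}\rangle$. Rounding to the net changes $\langle y_j,\mu\rangle$ by at most $2\rho$. Using (5) and $1/N\le\gamma^2$, we obtain

$$\langle y_j,\mu\rangle\le\gamma(\gamma\Sigma_++\rho)+\Big(\frac{\Sigma_+}N+\rho\Big)+2\rho\le2\gamma^2\Sigma_++4\rho .$$

Thus $\Sigma\ge0.31/\gamma$. On the other hand, let $A'=A_{j+1}\setminus A_j$. Each term of $\Sigma$ outside $A'$ is at most $\rho$. Regularity gives $\|\sum_{i\in A'}\xi_{j,i}\|^2\le(1+N\rho)|A'|$, so

$$\Sigma\le N\rho+2\sqrt{(1+N\rho)|A'|}\le\frac{0.01}{\gamma}+2\sqrt{1.001\,|A'|}.$$

It follows that $|A'|\ge1/(45\gamma^2)$. The sets $A'$ from different rounds are disjoint subsets of $H$. The number of rounds with $\Psi_j(x_j)<-3\gamma/4$ is therefore at most $45\gamma^2N/100<Q/2$. ∎

### A.3 PROOF OF THEOREM 2

Set

$$\gamma=200\varepsilon,\qquad G=\lfloor K/2\rfloor,\qquad Q=\min\{G,\ 1+\lfloor\nu/(2\gamma)\rfloor\}.$$

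Then $\gamma\le1/10$ and $Q\gamma\le1$. A model is a pair $w=(\tau,x)\in[0,1]\times\mathcal X$. The example space consists of the old examples $z$ and the probe examples $(j,c)$, with losses

$$\ell(w,z)=\tau+F(x,z),\qquad \ell(w,(j,c))=\big[(2j+1)\gamma-\tau-\gamma a_c(x)\big]_+ .$$

These losses are convex, $3$-Lipschitz and $[0,9]$-valued, and $\|w\|\le3$. Dividing parameters by $3$ and losses by $9$ gives Assumption 1. We rescale at the end. For large $b$, we have $2^b\le|\mathcal Z|<2^{2b}$, and $d=d_1+1$ satisfies the stated bound.

*The environment.* At times $1,\dots,G$, it presents the uniform distributions on $\{z_{g',i}:i\le N\}$, for $g'=1,\dots,G$. If the Gaussian vectors are not regular, it repeats an old group forever. Otherwise it runs the probing game. At time $t_j=G+1+j$, it introduces the point mass on $(j,c_j)$ and reads $x_j$ from the deployed model. After the last probe, it only repeats old groups. It uses at most $G+Q\le K$ groups.

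*The optimal risk.* Before the probes, $w=0$ has zero risk. At time $t_j$, consider $w=(j\gamma,x_j^*)$. By Lemma 2, the current probe has loss $j\gamma$. An earlier probe has loss at most $(2j-1)\gamma-j\gamma+\gamma=j\gamma$. Every old group has risk at most $j\gamma+\gamma|A_j|/N$. Hence

$$\phi_{t_j}^*\le j\gamma+\gamma|A_j|/N.\tag{6}$$

Because $A_0=\emptyset$, the right side is at most $2j\gamma\le\nu$. So this is a $(K,\nu)$-environment, both before and after rescaling.

*The learner's risk.* Averaging the risks of the target and the current probe gives, for every $w=(\tau,x)$,

$$\phi_{t_j}(w)\ge\tfrac12\big((2j+1)\gamma+\Psi_j(x)\big).\tag{7}$$

A learner with $M\le GN/40000$ slots retains at most $GNb/20000$ bits after time $G$. It therefore defines a player in Proposition 2, whose randomness includes the indices used to sample the old datasets. The environment agrees with the game whenever the vectors are regular.

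By Proposition 2, (6) and (7), with probability at least $0.9$ at least half of the times $t_j$ have excess risk at least $\gamma/8-\gamma/100\ge\gamma/9$. After rescaling, some fixed $t_j\le K$ therefore satisfies

$$\mathcal E_{\rm GRCL}(w_{t_j})\ge0.45\cdot\frac\gamma{81}=\frac\gamma{180}>\varepsilon .$$

Finally, $GN\ge GQ/\gamma^2=\Omega(K\Gamma/\varepsilon^2)$. If we instead take $Q=1$, the environment never uses a deployed model, and $GN=\Omega(K/\varepsilon^2)$. This proves the open-loop statement. ∎

## B DETAILS FOR SECTION 4

In a closed loop, the optimal model depends on earlier gradients. We therefore need a regret bound that holds for all comparators simultaneously.

**Lemma 3.** *Let $u_{s+1}=\Pi(u_s-J^{-1/2}g_s)$ for $0\le s<J$, where $u_0\in\mathcal W$ and $\|g_s\|\le1$. Let $\bar g_s$ be the conditional mean of $g_s$ given the past. With probability at least $1-\delta'$, every $u\in\mathcal W$ satisfies*

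$$\frac1J\sum_s\langle\bar g_s,u_s-u\rangle\le9\sqrt{\frac{\ln(3/\delta')}J}.$$

*Proof.* Telescoping $\|u_s-u\|^2$ gives $\sum_s\langle g_s,u_s-u\rangle\le2.5\sqrt J$. Put $\Delta_s=\bar g_s-g_s$, so that $\|\Delta_s\|\le2$. The remaining term is at most $\sum_s\langle\Delta_s,u_s\rangle+\|\sum_s\Delta_s\|$, which does not depend on $u$.

By Azuma's inequality, the first summand exceeds $a$ with probability at most $e^{-a^2/(8J)}$. By its Hilbert-space version (Pinelis, 1994, Theorem 3.5), the second does so with probability at most $2e^{-a^2/(8J)}$. Take $a=\sqrt{8J\ln(3/\delta')}$. ∎

*Proof of Proposition 1.* We recall the method of Nemirovski et al. (2009) and Zhang et al. (2023). Fix at most $K$ distributions, with $J$ independent examples $z_{s,k}$ from each. Update $u_s$ using $g_s=\sum_kq_s^k\nabla\ell(u_s,z_{s,k})$. Update the weights $q_s$ by Hedge with gains $\ell(u_s,z_{s,k})$.

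Hedge has regret $O(\sqrt{J\ln K})$. Apply Azuma's inequality for each group, and then Lemma 3. With probability at least $1-\delta'$,

$$\max_k\frac1J\sum_sL_k(u_s)\le\frac1J\sum_{s,k}q_s^kL_k(u_s)+O(e_J)\le\min_u\max_kL_k(u)+O(e_J),$$

where $e_J=\sqrt{\ln(K/\delta')/J}$. By convexity, the average iterate satisfies the same bound. Take $\delta'=\varepsilon/(2K)$, and take $J=O(\varepsilon^{-2}\ln(K/\varepsilon))$ large enough that the error is at most $\varepsilon/2$.

Run this method whenever a new group arrives. In an open loop, condition on the environment and use the same stored batches in every run. In a closed loop, store $K$ batches per group and use only the $r$th batches in run $r$. These batches have not influenced the environment, so they are conditionally i.i.d. given the first $r$ distributions. In either case, a union bound over the runs gives expected excess risk at most $\varepsilon$. ∎

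*Proof of Lemma 1.* Fix a group $k$. Condition on the history up to the choice of $\mathcal D_k$, and on all random sources other than $V_k$ and the variables $\zeta_{k,j,i}$. The holdout is then i.i.d. from $\mathcal D_k$. Write $\hat L$ for its empirical risk.

**Step 1: Privacy.** Let $s_j=2^j\lfloor s/2^j\rfloor$. Then

$$\ell(u_s,z)=\sum_{j<h}\big(\ell(u_{s_j},z)-\ell(u_{s_{j+1}},z)\big)+\ell(u_{s_h},z).$$

Term $j$, including the final term $j=h$, depends on $s$ only through $i=\lfloor s/2^j\rfloor$. Call it $\psi_{j,i}(z)$. Each step moves the iterate by at most $\eta$, and $2^h\eta=1$, so $|\psi_{j,i}|\le2^j\eta$ for all $j\le h$. Define

$$Y_{j,i}=\frac1m\sum_{z\in V_k}\psi_{j,i}(z)+\zeta_{k,j,i},\qquad\text{so that}\qquad\widetilde L_k(s)=\sum_{j\le h}Y_{j,\lfloor s/2^j\rfloor}.$$

Release these values in the order in which increasing $s$ requires them. Each query $\psi_{j,i}$ is determined by the earlier releases. The entire interaction, including the environment's choices, is a function of the resulting transcript $Y$.

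At scale $j$, there are at most $\Lambda J/2^j$ releases, each with sensitivity at most $2^{j+1}\eta/m$ to replacing one example. The squared sensitivities sum to at most

$$\frac{4\Lambda}{m^2}\sum_{j\le h}2^j\le\frac{8\Lambda\sqrt J}{m^2}.$$

We use the following result of Bun & Steinke (2016). An adaptive sequence of Gaussian releases with variance $\sigma^2$ and sensitivity bounds $\Delta_r$ is $(\varrho+2\sqrt{\varrho\ln(1/\beta)},\beta)$-differentially private, where $\varrho=\sum_r\Delta_r^2/(2\sigma^2)$.

Our choice of $m$ gives $\varrho\le\kappa^2/(36\ln(1/\beta))$. Hence $Y$ is $(\kappa/2,\beta)$-private, and $e^{\kappa/2}\le1+\kappa$.

**Step 2: Noise.** The total noise $Z_s$ in (1) is Gaussian with variance $\bar\sigma^2=(h+1)\sigma^2\le1$. Thus $\mathbb E(|Z_s|-\alpha/2)_+\le e^{-\alpha^2/(8\bar\sigma^2)}=\beta/(\Lambda J)$, and

$$\mathbb E\Big(\max_{s<\Lambda J}|Z_s|-\frac\alpha2\Big)_+\le\beta.\tag{8}$$

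**Step 3: Generalization.** Let $E$ be the event that some computed value has $\widetilde L_k(s)>(1+\kappa)L_k(u_s)+\alpha$. On $E$, let $u$ be the first such iterate. The function $f(Y,z)=\mathbf 1_E\,\ell(u,z)$ takes values in $[0,1]$.

Replace one holdout example $z_i$ by an independent copy, and let $Y'$ be the resulting transcript. Then $Y'$ has the law of $Y$ and is independent of $z_i$. Privacy gives $\mathbb Ef(Y,z_i)\le(1+\kappa)\mathbb Ef(Y',z_i)+\beta$. Averaging over $i$ yields

$$\mathbb E[\mathbf 1_E\hat L(u)]\le(1+\kappa)\,\mathbb E[\mathbf 1_EL_k(u)]+\beta .$$

Combining this with (8) and the definition of $E$ gives $\alpha\Pr(E)\le\frac\alpha2\Pr(E)+2\beta$. So $\Pr(E)\le4\beta/\alpha$.

For downward errors, define $E$ by $\widetilde L_k(s)<(1-\kappa)L_k(u_s)-\alpha$. The reverse privacy inequality gives $\mathbb E[\mathbf 1_E\hat L(u)]\ge(1-\kappa)\mathbb E[\mathbf 1_EL_k(u)]-\beta$, and the same bound on $\Pr(E)$ follows. The total failure probability over all groups is at most $8K\beta/\alpha=\delta/2$. ∎

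*Proof of Theorem 3.* For $0\le r<\Lambda$, phase $r$ consists of the steps $rJ\le s<(r+1)J$. Let $k_s$ be the group used in step $s$.

An unused reserve example has influenced nothing, so it can be regarded as drawn from $\mathcal D_{k_s}$ at the moment of use. Apply Lemma 3 to each phase with $\delta'=\delta/(2\Lambda)$, padding unfinished phases with zero gradients. By convexity, with probability at least $1-\delta/2$, every completed phase satisfies

$$\frac1J\sum_{s\text{ in the phase}}\big(L_{k_s}(u_s)-L_{k_s}(u)\big)\le\alpha\qquad\text{for all }u\in\mathcal W.\tag{9}$$

Assume this event and the event of Lemma 1. Since $\kappa(r+6)\le1$, the following implications hold in phase $r$:

$$\begin{aligned}\widetilde L_k(s)>(r+4)\alpha&\ \Longrightarrow\ L_k(u_s)>(r+2)\alpha,\\ \widetilde L_k(s)\le(r+4)\alpha&\ \Longrightarrow\ L_k(u_s)\le(r+6)\alpha .\end{aligned}\tag{10}$$

Suppose phase $r$ is completed by time $t$. Every group used in it is among the first $K_t$. By (9) and the first implication, every $u\in\mathcal W$ satisfies

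$$\phi_t(u)\ge\frac1J\sum_sL_{k_s}(u)>(r+1)\alpha .$$

Since $\Lambda\alpha>\nu$, the last phase is never completed. Moreover, if the algorithm is in phase $r$ when it deploys $w_t$, then $\phi_t^*\ge r\alpha$. The loop ended because all monitors were at most the threshold, so the second implication gives

$$\phi_t(w_t)\le(r+6)\alpha\le\phi_t^*+6\alpha .$$

For the memory bound, let $\mathcal L=\ln(K/(\alpha\delta))$. We have $J=O(\mathcal L/\alpha^2)$ and $1/\sigma=O(\mathcal L/\alpha)$. Thus $m=O(\Lambda^{3/2}\alpha^{-3/2}\mathcal L^{7/4})$. Because $\Lambda\alpha\le2$, it follows that $\Lambda J+m=O(\Lambda\alpha^{-2}\mathcal L^2)$. ∎

## C DETAILS FOR SECTION 5

*Proof of Theorem 4.* **Upper bounds.** Averaged projected SGD on $J=\lceil25/\varepsilon^2\rceil$ i.i.d. examples has expected excess risk at most $2.5/\sqrt J\le\varepsilon/2$. In both constructions below, different slots use different positions in each dataset.

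In an open loop, replace each of $J$ slots independently with probability $1/t$ by an example from $D_t$. Given the environment, the slots are i.i.d. from the mixture that defines $\bar\phi_t$. Run SGD on them.

In a closed loop, use checkpoints $t_1=1$ and $t_{r+1}=\lfloor(1+\varepsilon/4)t_r\rfloor+1$. There are at most $\min\{T,O(\varepsilon^{-1}\ln T)\}$ of them. For checkpoint $r$, privately choose $J$ independent uniform times in $[t_r]$ and store one example from each. Run SGD on this batch at time $t_r$, and deploy its output until the next checkpoint.

The batch affects no model before $t_r$. Given the first $t_r$ task distributions, it is therefore i.i.d. from their mixture. For $t_r\le t<t_{r+1}$, we have $\sup_w|\bar\phi_t(w)-\bar\phi_{t_r}(w)|\le\varepsilon/4$. The expected excess risk is thus at most $\varepsilon$.

**Lower bounds.** Use Appendix A with $\gamma=200\varepsilon$, $G=1$ and $Q=\min\{\lfloor T/2\rfloor,\lfloor1/\gamma\rfloor\}$. Present the old group, with loss $\tau+F(x,z)$, at times $1,\dots,Q$. At time $t=Q+1+j$, present a point mass whose loss is

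$$4-\gamma Q\big(a_{c_j}(x)-a_{c_{j-1}}(x)\big),\qquad a_{c_{-1}}:=0 .$$

This loss is affine, $2$-Lipschitz and $[0,8]$-valued. Its example specifies at most two queries, so $|\mathcal Z|<2^{2b}$ still holds for large $b$. The probe losses telescope, giving

$$\bar\phi_t(\tau,x)=\frac Qt\big(\tau+\Psi_j(x)\big)+\frac{4(j+1)}t,\qquad \frac Qt\ge\frac12 .$$

Suppose $M\le N/40000$, and apply Proposition 2 to the memory retained after time $Q$. Compare the deployed model with $(0,x_j^*)$ using Lemma 2. With probability at least $0.9$, at least half of the probe times have excess risk at least $\frac12(\gamma/4-\gamma/100)\ge\gamma/9$.

After the rescaling of Appendix A.3, some fixed time has expected excess risk at least $\gamma/180>\varepsilon$. Since $N=\Omega(\min\{T,1/\varepsilon\}/\varepsilon^2)$, the closed-loop bound follows. Taking $Q=1$ gives the open-loop bound. ∎
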